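# A jump in the convergence rate of a three-term derivative-free projection method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** On three of its four test problems, Cao's three-term derivative-free projection method was run only along an invariant line. We ask whether its speed survives off that line when the Jacobian is close to a multiple $\mu I$ of the identity. For safeguard parameter $r\geqslant 8$ and step sizes in an explicit interval, it does not. The rate deteriorates by a fixed amount for every matrix sufficiently close to $\mu I$ and every initial error that is not an eigenvector. For suitable parameters, the reduction factor per iteration jumps from arbitrarily near 0 to arbitrarily near 1. The same happens near the solution of one of Cao's test problems. For every $r>1$ we prove a weaker, sharp result: when the Jacobian equals $\mu I$, almost every initial descent direction gives a Q-factor no smaller than a root of an explicit cubic.

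**KEYWORDS:** nonlinear monotone equations, three-term conjugate gradient method, projection method, convergence rate, instability

**MSC2010:** 90C30 65K05 65H10

## INTRODUCTION

Derivative-free projection methods are designed for large systems

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex and $F$ is monotone, that is, $(F(x)-F(y))^{\mathrm T}(x-y)\geqslant0$ for all $x,y$. Many of them combine the hyperplane step of Solodov and Svaiter [1] with a conjugate gradient direction, see [2–4]. Starting from the Dai-Yuan formula [5], Cao [6] introduced a three-term method of this kind, called TTMDY, proved its global convergence, and reported it to be stable and efficient.

The experiments in [6] have a curious feature. Problems 4.2–4.4 there map constant vectors to constant vectors, their feasible sets are invariant under permutations, and all initial points are constant. These runs therefore stay on a line, and TTMDY needs 7–11 iterations. Problem 4.1 breaks the symmetry very slightly: its Jacobian is within $10^{-4}$ of the identity on $[0,3]^n$. On that problem TTMDY needs 12–22 iterations, and the count varies irregularly with $n$. This suggests a question. *Is the rate of the method on the identity map the limit of its rates on nearby maps?*

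The rate estimates that we know for this family do not answer it. Liu and Feng [2] proved linear convergence of their method under an error bound, and Jin et al [7] obtained rates for an accelerated scheme. These are upper bounds which do not distinguish between initial points.

The closest work concerns minimization with exact line searches. Akaike [8] analysed steepest descent through its normalized residuals, an idea that we also use. Crowder and Wolfe [9] and Powell [10] showed that a nonstandard initial direction can reduce the conjugate gradient method to linear convergence. Powell [11] observed that the Fletcher-Reeves method preserves a bad search angle even on a spherical quadratic. From the standard start, however, these methods become arbitrarily fast on quadratics as the condition number tends to one.

In this paper we show that the answer for TTMDY is negative in general. Our main result, Theorem 3, uses the standard start, $r\geqslant8$ and an explicit interval of step sizes. For one choice of parameters, each iteration after the first multiplies the residual by less than $0.014$ when $F(x)=x$. When $F(x)=Ax$ with $A$ sufficiently close to $I$, the factor eventually exceeds $0.957$ for every nonzero initial point that is not an eigenvector. Theorems 1 and 2 give weaker conclusions that cover the value $r=1.1$ tested in [6]. To our knowledge, such a jump has not been described before for this family of methods.

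We assume $n\geqslant2$ and use the Euclidean norm and its induced matrix norm. We write $F_k=F(x_k)$, $f_k=F_k/\|F_k\|$ and $q_k=\|F_{k+1}\|/\|F_k\|$. The Q-factor of a run is $\limsup_k q_k$.

## ALGORITHM

We first recall the method. Let $P_\Omega$ be the projection onto $\Omega$.

**Algorithm 1** (TTMDY method [6])

**Step 0:** Choose $x_0$, $\rho\in(0,1)$, $\beta,\sigma>0$ and $r>1$. Put $k=0$.

**Step 1:** Put $d_0=-F_0$.

**Step 2:** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with

$$-F(x_k+\alpha d_k)^{\mathrm T}d_k\geqslant\sigma\alpha\|d_k\|^2. \tag{2}$$

**Step 3:** Put $x_{k+1}=P_\Omega[x_k-\lambda_kF(z_k)]$, where $\lambda_k=F(z_k)^{\mathrm T}(x_k-z_k)/\|F(z_k)\|^2$.

**Step 4:** Stop if $F_{k+1}=0$. Otherwise put $y_k=F_{k+1}-F_k$ and

$$d_{k+1}=-F_{k+1}+\frac{\|F_{k+1}\|^2d_k-(F_{k+1}^{\mathrm T}d_k)y_k}{D_k},\qquad D_k=r\|F_k\|\|d_k\|+\max\{0,d_k^{\mathrm T}y_k\}. \tag{3}$$

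**Step 5:** Increase $k$ by one and return to Step 2.

Here $D_k$ is the number $d_k^{\mathrm T}w_k$ of [6]. We decompose the direction as

$$-d_k=a_k\|F_k\|(f_k+\xi_k),\qquad \xi_k\perp f_k,\qquad T_k=\|\xi_k\|, \tag{4}$$

and call $(a_k,T_k)$ the *state*. Thus $T_k$ is the tangent of the angle between $-d_k$ and $F_k$.

**Remark 1** Put $u=-d_k/\|d_k\|$, $\gamma=u^{\mathrm T}f_{k+1}$ and $\tau=r\|F_k\|\|d_k\|/D_k\in(0,1]$. Then (3) reads

$$-\frac{d_{k+1}}{\|F_{k+1}\|}=f_{k+1}+\frac{\tau}{r}\big[q_k(u-\gamma f_{k+1})+\gamma f_k\big]. \tag{5}$$

Hence $a_{k+1}\geqslant1-1/r$, which is the descent property of [6], and $\|d_{k+1}\|\leqslant(2+q_k)\|F_{k+1}\|$.

For the rest of this section, let $\Omega=\mathbb R^n$ and $F(x)=\mu(x-x^*)$ with $\mu>0$. The first lemma reduces an iteration to a map of the state.

**Lemma 1** *Let the state be $(a,T)$ with $a>0$, and put $b=\alpha\mu$. Then (2) holds if and only if $ba(1+T^2)\leqslant\mu/(\mu+\sigma)$.*

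*For any $b>0$ with $ba(1+T^2)<1$, define $p>0$, $c$ and $s$ by $pc=1-ba$, $ps=baT$ and $c^2+s^2=1$. Put*

$$h=c-p,\quad \ell=\sqrt{h^2+s^2},\quad q=\sqrt{p^2+s^2},\quad E=\frac{ph+s^2}{q^2},\quad W=r\ell+h^2. \tag{6}$$

*Then $h>0$, and an iteration with step size $\alpha$ multiplies the residual norm by $q<1$. The next state $(a^+,T^+)$ satisfies*

$$a^+=1+\frac{E(1-hc)}{W},\qquad a^+T^+=\frac{s\,|h-p+hE|}{W}, \tag{7}$$

$$a^+\geqslant1,\qquad \Big(a^+-1+\frac1r\Big)^2+(a^+T^+)^2\leqslant\frac4{r^2}. \tag{8}$$

*Proof:* Scale so that $\|F_k\|=1$. The first claim follows from $F(z_k)=F_k+bd_k$. In suitable orthonormal coordinates of a plane,

$$F_k=(c,s),\qquad F(z_k)=(p,0),\qquad -bd_k=(h,s).$$

Thus $ph=-bF(z_k)^{\mathrm T}d_k=ba-b^2a^2(1+T^2)>0$. Step 3 gives $F_{k+1}=(p,s)$, and $q^2=1-h(c+p)<1$. Moreover $y_k=(-h,0)$, $d_k^{\mathrm T}y_k=h^2/b$ and $D_k=W/b$. Therefore

$$-d_{k+1}=(p,s)+\frac{q^2}{W}\big(h(1+E),\,s\big).$$

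Taking components along and across $(p,s)$, and using $q^2+ph=1-hc$, we obtain (7) and $a^+\geqslant1$.

Finally, subtract $(1-1/r)f_{k+1}$ from (5). Since $u-\gamma f_{k+1}\perp f_{k+1}$ and $q<1$, the result has norm at most $(\sqrt{2-\gamma^2}+|\gamma|)/r\leqslant2/r$. This proves (8). □

For $T=0$ the formulas become

$$q=1-ba,\qquad a^+=1+\frac1{r+1-q},\qquad T^+=0. \tag{9}$$

To study $T>0$ we introduce the functions

$$m(q)=\frac{1-q-q^2}{q^2(r+2-q)},\qquad \nu(q)=\frac{(1-q^2)(1-2q)}{q^2(r+2-q)}. \tag{10}$$

Both decrease on $(0,1/2)$, and $m>\nu>0$ there. Since $m(0+)=\infty$ and $m(1/2)<1$, there is a unique $q_*\in(0,1/2)$ with $m(q_*)=1$. It solves

$$q^3-(r+3)q^2-q+1=0.$$

The next lemma shows that any iteration faster than $q_*$ amplifies the angle.

**Lemma 2** *In Lemma 1, if $q\leqslant1/2$, then $T\leqslant1/4$ and $T^+\geqslant m(q)T$.*

*Proof:* We have $p\leqslant q$ and $h=(1-q^2)/(c+p)\geqslant1-q\geqslant p$. Also

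$$T=\frac{ps}{1-pc}\leqslant\frac{q^2}{2(1-q)}\leqslant\frac14.$$

Whenever $h\geqslant p$,

$$q^2(h-p+hE)=(h-p)q^2+ph^2+hs^2\geqslant(h-p)q^2+p\ell^2. \tag{11}$$

The Cauchy-Schwarz inequality gives

$$1-hc=pc+s^2\leqslant q,\qquad Eq\leqslant\ell,\qquad h^2+Eq^2=hc+s^2\leqslant\ell.$$

Hence

$$a^+W\leqslant r\ell+(h^2+Eq^2)+(1-q)Eq\leqslant\ell(r+2-q).$$

Together with (7) and (11), this yields

$$q^2(r+2-q)T^+\geqslant T\,\frac{1-pc}{\ell}\Big[\frac{(h-p)q^2}{p}+\ell^2\Big].$$

Since $1-pc-h=(1-c)(1+p)\geqslant0$ and $h\geqslant p$, we have $(1-pc)/\ell\geqslant h/\ell\geqslant p/q$. Also $(1-pc)\ell\geqslant(1-q)^2$. So the right side is at least $T[q(1-2q)+(1-q)^2]=T(1-q-q^2)$. □

This gives a speed limit which holds for all line search parameters. To compare it with the speed on a line, put

$$\bar q=1-\min\Big\{\beta\mu,\ \frac{\rho\mu}{\mu+\sigma}\Big\}. \tag{12}$$

**Theorem 1** *Let $F(x)=\mu(x-x^*)$, $\Omega=\mathbb R^n$ and $x_0\neq x^*$. In Step 1, allow any $d_0$ with $F_0^{\mathrm T}d_0<0$.*

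*(i) If $d_0=-F_0$, then $q_k\leqslant\bar q$ for all $k$.*

*(ii) For almost every $d_0$ we have $\limsup_k q_k\geqslant q_*$.*

*(iii) The constant $q_*$ is sharp. For each $\hat q\in(q_*,1/2)$ there are $\beta,\sigma$ such that $q_k\to\hat q$ for a nonempty open set of $d_0$.*

*Proof:* (i) By (9), $T_k=0$, $a_k\geqslant1$ and $q_k=1-\alpha_k\mu a_k$. If $\alpha_k=\beta$, then $\alpha_k\mu a_k\geqslant\beta\mu$. Otherwise $\alpha_k/\rho$ was rejected, so $\alpha_k\mu a_k>\rho\mu/(\mu+\sigma)$.

(ii) Suppose that $\limsup_k q_k<q_*$ and that no $T_k$ vanishes. By Lemma 2, $T_k$ eventually grows geometrically while staying below $1/4$, which is impossible. It remains to show that the states which reach $T=0$ form a null set.

Fix $b$, allow $T$ and $s$ to have either sign, and drop the absolute value in (7). We obtain a real analytic map on the connected open set $\{a>0,\ ba(1+T^2)<1\}$. At $T=0$ its Jacobian is

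$$\operatorname{diag}\big(-b(r+1-q)^{-2},\ m(q)\big),\qquad q=1-ba.$$

The determinant is not identically zero, so the map is a local diffeomorphism outside a null set. Hence preimages of null sets are null. There are only countably many finite sequences of step sizes, so the states in question form a null set. By (4) and polar coordinates in $\xi_0$, so do the corresponding $d_0$.

(iii) Take $a=1+1/(r+1-\hat q)$, $b=(1-\hat q)/a$ and $\beta=b/\mu$. For small $\sigma$, the step $\beta$ is accepted in a neighbourhood of the state $(a,0)$. This state is fixed by (9). Both eigenvalues above have modulus less than one, so it is attracting. □

## LOCAL CONVERGENCE RATE

We now return to $d_0=-F_0$ and perturb the equation instead. Fix $\mu>0$ and the parameters of Algorithm 1.

**Assumption A** One of the following holds, where $\eta>0$ is small.

(i) $\Omega=\mathbb R^n$, $F(x)=A(x-x^*)$, $\|A/\mu-I\|\leqslant\eta$ and $x_0\neq x^*$.

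(ii) $F$ is $C^2$ near a zero $x^*\in\operatorname{int}\Omega$, $F'(x^*)=\mu I$, and $x_0=x^*+\eta w$ for a fixed unit vector $w$.

We call a run *collinear* if $T_k=0$ for all $k$. We call it *asymmetric* if $x_0-x^*$ is not an eigenvector of $A$ in case (i), or if $F''(x^*)[w,w]$ is not a multiple of $w$ in case (ii).

In case (i), all constants, error terms and thresholds for $\eta$ below are uniform in $n$, $A$ and $x_0$. In case (ii) they may depend on $F$, $\Omega$ and $w$.

Put $b_k=\alpha_k\mu$ and $Q_k=I-f_kf_k^{\mathrm T}$. Let $e_k=\|Q_kAf_k\|/\mu$ in case (i) and $e_k=\eta$ in case (ii). Then $e_k\leqslant\eta$, and $e_0>0$ for an asymmetric run. We first compare a true iteration with the map of Lemma 1.

**Lemma 3** *Suppose Assumption A holds with $\eta$ sufficiently small. Then the run is infinite and $q_k\leqslant2$. A trial step $\alpha$ satisfies (2) if and only if*

$$\alpha(\mu'+\sigma)a_k(1+T_k^2)\leqslant1, \tag{13}$$

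*where $\mu'=\mu+O(\eta)$ depends on $k$ and $\alpha$. The triples $(a_k,T_k,b_k)$ stay in a fixed compact subset of $\{a,b>0,\ ba(1+T^2)<1\}$. If $q,a^+,T^+$ are computed from $(a_k,T_k,b_k)$ by Lemma 1, then, uniformly in $k$,*

$$q_k=q+O(\eta),\qquad a_{k+1}=a^++O(\eta),\qquad T_{k+1}=T^++O(e_k+\eta T_k), \tag{14}$$

$$e_{k+1}\leqslant e_k+O\big(\eta(e_k+T_k)\big). \tag{15}$$

*Proof:* On the ball of radius $(1+8\beta\mu)\|x_0-x^*\|$ about $x^*$ we have $F'=\mu I+O(\eta)$. Thus $F$ is monotone there, and $\|F(x)\|=(\mu+O(\eta))\|x-x^*\|$.

Suppose that $\|x_k-x^*\|\leqslant\|x_0-x^*\|$ and $\|d_k\|\leqslant4\|F_k\|$, as is true for $k=0$. All trial points then lie in the ball, and the mean value theorem gives (13). The hyperplane through $z_k$ with normal $F(z_k)$ separates $x_k$ from $x^*$. So $x_k-\lambda_kF(z_k)$ is no farther from $x^*$ than $x_k$, and it lies in $\Omega$. Hence $q_k\leqslant2$, and Remark 1 continues the induction.

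It follows that $1-1/r\leqslant a_k\leqslant a_k\sqrt{1+T_k^2}\leqslant4$. By (13), $b_k$ is bounded away from zero and $b_ka_k(1+T_k^2)\leqslant\mu/(\mu+\sigma/2)$. This gives the compact set. On it $p,h,q,W$ are bounded away from zero, also when $T$ is decreased.

Let $\mu(I+B_k)$ and $\mu(I+B_k')$ be the averages of $F'$ over the segments $[x_k,z_k]$ and $[x_k,x_{k+1}]$. Scale so that $\|F_k\|=1$ and drop the index $k$. With $v=F(z_k)$,

$$v=f-ba(I+B)(f+\xi),\qquad F_{k+1}=f-\frac{ba\,v^{\mathrm T}(f+\xi)}{\|v\|^2}(I+B')v. \tag{16}$$

For small $\eta$, the numbers $\|v\|$, $\|F_{k+1}\|$ and $d_k^{\mathrm T}y_k$ are bounded away from zero. In particular the run continues. By (5) and (16), the quantities $q_k,a_{k+1},f_{k+1},\xi_{k+1}$ are smooth functions of $(\xi,B,B')$, with first and second derivatives bounded independently of $n$. For $B=B'=0$ they are those of Lemma 1. This proves the first two estimates in (14).

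Put $g_k=Q_kB_kf_k$, $g_k'=Q_kB_k'f_k$ and $\zeta_k=T_k+\|g_k\|+\|g_k'\|$. Note that $g_k,g_k'=O(e_k)$. Write

$$B=gf^{\mathrm T}+\tilde B,\qquad B'=g'f^{\mathrm T}+\tilde B',$$

so that $\tilde Bf$ and $\tilde B'f$ are multiples of $f$. If $\xi=g=g'=0$, then $f_{k+1}=f$ and $\xi_{k+1}=0$ for all such small $\tilde B,\tilde B'$. Hence $f_{k+1}-f_k=O(\zeta_k)$. The bound on the mixed derivatives also shows that replacing $\tilde B,\tilde B'$ by zero changes $\xi_{k+1}$ by $O(\eta\zeta_k)$. Replacing $g,g'$ by zero then changes it by $O(e_k)$. This completes (14).

In case (i), $e_k=\|g_k\|$ and $g_{k+1}-g_k=O(\eta\|f_{k+1}-f_k\|)$, which gives (15). In case (ii), (15) is trivial. □

The next lemma shows that an asymmetric run develops an angle much larger than the perturbation that caused it.

**Lemma 4** *Suppose Assumption A holds and the run is asymmetric. Put $\pi_k=1-b_ka_k$. Suppose that $q'\in(0,1/2)$, $\nu(q')>2$, and $\pi_k\leqslant q'+o(1)$ as $\eta\to0$ for each fixed $k$. Then for every $M\geqslant1$ there is a $K$ such that, for all sufficiently small $\eta$,*

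$$T_K\geqslant M\max\{e_0,e_K\}.$$

*Proof:* Take $\tilde B=\tilde B'=0$ in (16). Then $v=\pi f-(1-\pi)(\xi+g)$. Up to errors $O(\zeta^2)$, we find $q_k=\pi$ and $f_{k+1}=f+\psi$, where

$$\psi=\frac{1-\pi}{\pi^2}\big[(1-\pi)(\xi+g)-\pi g'\big].$$

To the same accuracy, $u=f+\xi$, $\gamma=1$ and $\tau/r=1/(r+1-\pi)$ in (5), so that

$$\xi_{k+1}=\frac{\pi\xi-(1+\pi)\psi}{r+2-\pi}.$$

Restoring $\tilde B,\tilde B'$ and using (10), we get

$$\xi_{k+1}=-m(\pi_k)\xi_k-\nu(\pi_k)g_k+O\big(\|g_k-g_k'\|+\eta\zeta_k+\zeta_k^2\big). \tag{17}$$

Fix $K$ and let $k\leqslant K$. Since $T_0=0$ and $T^+=O(T)$, estimates (14) and (15) give $\zeta_k=O(e_0)$ and $e_k\leqslant2e_0$ for small $\eta$. We claim that

$$g_k=\omega_k\bar g+o(e_0),\qquad g_k'=\omega_k\bar g+o(e_0),$$

where $\omega_0=1$, $0<\omega_k\leqslant1$, and $\|\bar g\|\geqslant\kappa e_0$ with $\kappa>0$ independent of $K$ and $\eta$.

In case (i), $g_k'=g_k=g_0+O(\eta e_0)$, so we take $\bar g=g_0$ and $\omega_k=1$.

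In case (ii), put $\Pi_0=1$ and $\Pi_{k+1}=\pi_k\Pi_k$. Then $x_k-x^*=\eta\Pi_kw+O(\eta^2)$ and $z_k-x^*=\eta\Pi_{k+1}w+O(\eta^2)$. Expanding $F'$ at $x^*$ proves the claim with

$$\bar g=\frac{\eta(1+\pi_0)}{2\mu}(I-ww^{\mathrm T})F''(x^*)[w,w],\qquad \omega_k=\frac{\Pi_k+\Pi_{k+1}}{1+\pi_0}.$$

By (17), $\xi_k=j_k\bar g+o(e_0)$, where

$$j_0=0,\qquad j_{k+1}=-m(\pi_k)j_k-\nu(\pi_k)\omega_k.$$

Fix $\delta>0$ with $2+\delta<\nu(q')$. For small $\eta$ we have $m(\pi_k)>\nu(\pi_k)\geqslant2+\delta$. Thus $|j_1|\geqslant2+\delta$ and $|j_{k+1}|\geqslant2(|j_k|-1)$ for $k\geqslant1$. It follows that $|j_K|\geqslant2+2^{K-1}\delta$. It suffices to choose $K$ with $2^{K-1}\delta\kappa\geqslant3M$. □

Our first consequence is that the fast phase of an asymmetric run ends after logarithmically many iterations.

**Theorem 2** *Let $\bar q$ in (12) satisfy $\bar q<1/2$ and $\nu(\bar q)>2$, so that $\bar q<q_*$. Fix $\hat q\in(\bar q,q_*)$, and suppose Assumption A holds with $\eta$ sufficiently small. A collinear run has $q_k\leqslant\bar q+O(\eta)$ for all $k$. An asymmetric run has $q_k>\hat q$ for some $k=O(\log(1/e_0))$.*

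*Proof:* By (8) and (14), $a_k\geqslant1-O(\eta)$. The argument for Theorem 1(i), with (13), gives $\pi_k\leqslant\bar q+O(\eta+T_k^2)$. This proves the claim for collinear runs. It also shows that Lemma 4 applies with $q'=\bar q$, because $T_k=O(\eta)$ for fixed $k$.

Choose $\tilde q\in(\hat q,q_*)$ and write $m(\tilde q)=1+2\delta$. Suppose that $q_k\leqslant\hat q$ and $T_k\geqslant Me_k$. By Lemma 2, (14) and (15), we have $T_k\leqslant1/4$ and

$$T_{k+1}\geqslant\big(1+2\delta-O(M^{-1}+\eta)\big)T_k,\qquad Me_{k+1}\leqslant\big(1+O(M\eta)\big)T_k.$$

Take $M$ large and then $\eta$ small. Then $T_{k+1}\geqslant(1+\delta)T_k\geqslant Me_{k+1}$. Lemma 4 starts this induction at a fixed index $K$ with $T_K\geqslant e_0$. It can continue for only $O(\log(1/e_0))$ iterations. □

We now give the main result, in which the loss of speed is permanent.

**Theorem 3** *Let $r\geqslant8$, and let $b$ be the largest of the numbers $\beta\rho^i\mu$, $i\geqslant0$, that does not exceed $1$. Suppose that*

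$$1-\frac1{2\sqrt{r+2}}\leqslant b<\frac r{r+1}\cdot\frac{\mu}{\mu+\sigma}, \tag{18}$$

*and put $\varepsilon=r(1-b)/b-1>0$. If Assumption A holds with $\eta$ sufficiently small, then the following are true.*

*(i) A collinear run has $q_k\leqslant1-\frac{r+2}{r+1}b+O(\eta)$ for all $k\geqslant1$.*

*(ii) Every asymmetric run has $\liminf_k\|F_k\|^{1/k}\geqslant b/\sqrt{r+1}$.*

*(iii) If also $\varepsilon\leqslant1/12$, then every asymmetric run satisfies, for all large $k$,*

$$\frac1{1+10\varepsilon}\leqslant q_k^2\leqslant1-\frac23\varepsilon.$$

*Proof:* We begin by locating the states. The state $(1,0)$ satisfies (8). By (14), every state lies within $O(\eta)$ of the set (8). In the $(a,aT)$-plane, the disc in (8) has diameter $[1-3/r,\,1+1/r]$ on the first axis. It therefore lies in the disc $a(1+T^2)\leqslant1+1/r$. By (13) and (18), the step $b/\mu$ is always accepted. Every larger trial step has $\alpha\mu>1$ and is rejected, since $a_k\geqslant1-O(\eta)$. Thus $b_k=b$ for all $k$, and (i) follows from (9) and (14).

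Now use the coordinates

$$X=1-ba=pc,\qquad Y=baT=ps.$$

Since $1-b=(1+\varepsilon)b/r$, the disc in (8) has centre $((2+\varepsilon)b/r,0)$ and radius $2b/r$. Its diameter on the first axis is $[\varepsilon b/r,\ 1-b+3b/r]$. This interval lies in $(0,1/2)$, because $b>0.84$ and $r\geqslant8$. On the disc we therefore have $X>2(X^2+Y^2)$, that is, $h>p$. We also have $s\leqslant2/(2+\varepsilon)$, that is, $c^2\geqslant(\varepsilon+\varepsilon^2/4)s^2$. So for small $\eta$, every state of the run satisfies

$$h\geqslant p,\qquad c^2\geqslant\varepsilon s^2,\qquad \frac{\varepsilon b}{2r}\leqslant X_k\leqslant1-b+O(\eta). \tag{19}$$

(ii) By (7), (11) and $W\leqslant\ell(r+\ell)$,

$$Y^+=\frac{bs(h-p+hE)}{W}\geqslant\frac{b\ell}{r+\ell}\cdot\frac{Y}{q^2}.$$

Here $\ell\geqslant ba_k\geqslant b-O(\eta)$. The numbers $Y_k$ and $T_k$ are comparable, and (14) gives $Y_{k+1}=Y^++O(e_k+\eta Y_k)$. If $Y_k\geqslant Me_k$, we obtain

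$$q_k^2Y_{k+1}\geqslant\Big(\frac{b^2}{r+b}-O(M^{-1}+\eta)\Big)Y_k\geqslant GY_k,\qquad G=\frac{b^2}{r+1}, \tag{20}$$

provided that $M$ is fixed sufficiently large and $\eta$ is small.

We show that the condition $Y_k\geqslant Me_k$ persists. By (19),

$$q_k^2=X_k^2+Y_k^2+s^2+O(\eta)\leqslant(1-b)^2+O(Y_k^2+\eta),$$

and (18) gives $(1-b)^2<G/2$. Hence there is a $Y_*>0$, independent of $\eta$, such that $q_k^2\leqslant G/2$ whenever $Y_k\leqslant Y_*$. For small $\eta$ there are two cases.

- If $Y_k\leqslant Y_*$, then (20) and (15) give $Y_{k+1}\geqslant2Y_k\geqslant Me_{k+1}$.
- If $Y_k>Y_*$, then (20) gives $Y_{k+1}\geqslant GY_*/4\geqslant M\eta\geqslant Me_{k+1}$.

To start the induction, apply Lemma 4 with $q'=1-b$. This is allowed by (19), since $q'<0.16$ and

$$\nu(q')\geqslant4(1-q'^2)(1-2q')>2.$$

We get an index $K$ with $Y_K>0$ and $Y_K\geqslant Me_K$. Thus (20) holds for all $k\geqslant K$. Multiplying these inequalities and using $Y_k\leqslant1$, we find

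$$\|F_k\|^2\geqslant G^{k-K}Y_K\|F_K\|^2.$$

This proves (ii). The two cases also show that $Y_k\geqslant GY_*/4$ for all large $k$.

(iii) Put $V=X/Y=c/s$. Since $h\geqslant p$, we have $E\geqslant1$, and (7) gives

$$V^+=\frac{(1+\varepsilon)W/r-E(1-hc)}{s(h-p+hE)}\leqslant\frac{(1+\varepsilon)(\ell+h^2/r)-1+hc}{s(2h-p)}.$$

Let $N=c(2h-p)$. The last denominator equals $N/V$, and

$$N=2h^2+p(h-p)\geqslant2h^2\geqslant c^2/2.$$

From $\ell=\sqrt{1-2pc+p^2}\leqslant1-pc+p^2/2$ and $p\leqslant c$, we get $\ell-1+hc\leqslant N/2$. Since $h\leqslant\ell\leqslant1$, the last numerator is at most $(1+1/r)(N/2+\varepsilon)$. Using $c^{-2}=1+V^{-2}$, $r\geqslant8$ and $\varepsilon\leqslant1/12$, we conclude that

$$V^+\leqslant\Big(1+\frac1r\Big)V\Big(\frac12+\frac{2\varepsilon}{c^2}\Big)\leqslant\frac34V+\frac{9\varepsilon}{4V}.$$

The right side is convex in $V$ and equals $3\sqrt\varepsilon$ at both $V=\sqrt\varepsilon$ and $V=3\sqrt\varepsilon$. As $V\geqslant\sqrt\varepsilon$ by (19), it follows that

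$$V^+\leqslant3\sqrt\varepsilon+\tfrac34\max\{0,\,V-3\sqrt\varepsilon\}.$$

For large $k$, the lower bound on $Y_k$ and (14) give $V_{k+1}=V^++O(\eta)$. Therefore $\limsup_kV_k\leqslant3\sqrt\varepsilon+O(\eta)$. Since $q^2\geqslant s^2=1/(1+V^2)$, the lower bound in (iii) follows for small $\eta$.

Finally, (19) gives

$$1-q^2=c^2-p^2\geqslant\frac34c^2\geqslant\frac{3\varepsilon}{4(1+\varepsilon)}\geqslant\frac9{13}\varepsilon.$$

With (14), this proves the upper bound. □

**Remark 2** For $A=\mu I$, every run is collinear and the error term in (i) vanishes. If $A$ is not a multiple of $I$, almost every initial point gives an asymmetric run. Since $1-b<b/\sqrt{r+1}$, the rate is discontinuous at $\mu I$ throughout (18). Taking $r$ large and $\varepsilon,\sigma$ small makes the bound in (i) arbitrarily close to 0 and the lower bound in (iii) arbitrarily close to 1.

**Remark 3** The jump is caused by the two additional terms in (3). With $d_k=-F_k$ for all $k$, the state is always $(1,0)$, and the proof of Lemma 3 gives $q_k=1-b+O(\eta)$ for every initial point. Nor is the jump a failure of descent, since the slow runs have $a_k\geqslant1-O(\eta)$. For small $\varepsilon$, the vector $F(z_k)$ becomes nearly orthogonal to $F_k$, so the hyperplane step barely moves the iterate.

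## NUMERICAL CONSEQUENCES

In this section we evaluate the bounds on two problems. The numbers come from the theorems, not from experiments.

**Problem 4.1.** Let $F(x)=Ax$ and $\Omega=\mathbb R^n$, with $\|A-I\|\leqslant\eta$. This is Assumption A(i) with $\mu=1$.

**Problem 4.2.** This is Problem 4.3 of [6], i.e.,

$$F_i(x)=x_i-\sin(|x_i|-1),\qquad \Omega=\Big\{x\ \Big|\ \sum_{i=1}^n x_i\leqslant n,\ x_i\geqslant-1\Big\}.$$

Its solution is $x^*=(t,\dots,t)^{\mathrm T}$, where $t\in(-1/2,0)$ solves $t+\sin(1+t)=0$. This point is interior to $\Omega$, and $F'(x^*)=\mu I$ with $\mu=1+\cos(1+t)>1$. The components of $F''(x^*)[w,w]$ are $-\sin(1+t)w_i^2$. So the run from $x^*+\eta w$ is asymmetric whenever $w$ has two different nonzero components. It is collinear when $w$ is constant.

Table 1 applies to both problems, with the values $\rho=0.75$ and $\sigma=0.001$ of [6] and with $\eta$ sufficiently small. The value of $\beta$ is not reported in [6]. The first row uses Theorem 2, with $\bar q<0.251$, $\nu(0.251)>2$ and $m(0.4)>1$. The other rows use Theorem 3, with $\varepsilon=1/111$ in the last one.

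**Table 1** Proved bounds for collinear and asymmetric runs.

| $r$ | $\beta\mu$ | Collinear run, $k\geqslant1$ | Asymmetric run |
|---|---|---|---|
| 1.1 | $\geqslant0.75$ | $q_k<0.251$ | $q_k>0.4$ for some $k=O(\log(1/e_0))$ |
| 8 | 0.85 | $q_k<0.056$ | $\liminf_k\Vert F_k\Vert^{1/k}>0.283$ |
| 8 | 0.888 | $q_k<0.014$ | $q_k>0.957$ for all large $k$ |

In the last row, a further reduction of the residual by $10^{-6}$ takes at most four iterations on the line. In an asymmetric run it eventually takes more than 300.

Two limits of these results should be stated. We have not proved a permanent loss of speed from the standard start when $1<r<8$. Our thresholds for $\eta$ are also not explicit, so the irregular counts for Problem 4.1 of [6] are consistent with Theorem 2 but are not derived from it. The results do show that tests from constant initial vectors alone cannot establish the local speed of this method.

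## REFERENCES

1. Solodov MV, Svaiter BF (1998) A globally convergent inexact Newton method for systems of monotone equations. In Fukushima M, Qi L (Eds) *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Springer, MA, pp 355–369.
2. Liu JK, Feng YM (2019) A derivative-free iterative method for nonlinear monotone equations with convex constraints. *Numer Algorithms* **82**, 245–262.
3. Gao PT, He CJ (2018) An efficient three-term conjugate gradient method for nonlinear monotone equations with convex constraints. *Calcolo* **55**, ID 53.
4. Koorapetse M, Kaelo P (2019) A new three-term conjugate gradient-based projection method for solving large-scale nonlinear monotone equations. *Math Model Anal* **24**, 550–563.
5. Dai YH, Yuan YX (1999) A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J Optim* **10**, 177–182.
6. Cao H (2021) A three-term derivative-free projection method for convex constrained monotone equations. *ScienceAsia*, doi: 10.2306/scienceasia1513-1874.2021.018.
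7. Jin J, Wang H, Deng K (2024) Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations. arXiv:2403.14924.
8. Akaike H (1959) On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann Inst Statist Math* **11**, 1–16.
9. Crowder H, Wolfe P (1972) Linear convergence of the conjugate gradient method. *IBM J Res Dev* **16**, 431–433.
10. Powell MJD (1976) Some convergence properties of the conjugate gradient method. *Math Program* **11**, 42–49.
11. Powell MJD (1977) Restart procedures for the conjugate gradient method. *Math Program* **12**, 241–254.
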